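\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\kl}{kl}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[The optimal size of the reduced space]{Private synthetic data:\\ the optimal size of the reduced space}
\author{Claude}
\date{Autonomous unpublished manuscript}

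\begin{abstract}
Boedihardjo, Strohmer and Vershynin generate differentially private synthetic data by reweighting a random reduced space. To preserve $N$ bounded linear statistics up to error $\delta$, for one population with R\'enyi condition number at most $K$, they use on the order of $KN/\delta^2$ points. We show that $O(K\delta^{-2}\log N\log(K/\delta))$ random points serve all such populations at once. This is optimal in the worst case: if $K\ge2$, $\delta$ is below an absolute constant, and $N$ exceeds a fixed power of $K/\delta$, there are statistics for which no set of smaller order has this property, however it is chosen. Under restrictions of the same form we find the optimal size for R\'enyi divergences of every order above one, and order two turns out to be critical. For a single population the last logarithm can be dropped. The resulting bound is optimal, for $K\ge2$, small $\delta$, and large data sets and ground sets, among all private algorithms that treat the test functions as black boxes. Our main tool is a one-sided sampling inequality for convex hulls, proved with an entropy argument adapted from multilevel erasure coding.
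\end{abstract}

\maketitle

\section{Introduction}

An organization that holds sensitive records can share them in the form of {\em synthetic data}: artificial records that have nearly the same statistics as the real ones and reveal little about any individual. A private algorithm cannot simply reuse the records it was given. It has to find new ones, usually in an enormous space, and under cryptographic assumptions this search is intractable in the worst case~\cite{DNRRV,UV}.

Boedihardjo, Strohmer and Vershynin~\cite{BSV} avoid the search. They draw a pool of candidate records from a public distribution, call it the {\em reduced space}, and privately fit weights on it. This succeeds when the population is well conditioned with respect to the public distribution. The size of the pool is the number of variables in their linear program, and it is the only parameter of their algorithm that depends on the condition number.

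This paper determines how small the pool can be in the worst case. The main result concerns a pool that is fixed once and must then serve every well-conditioned population. We show that its size need only be logarithmic in the number of statistics. When the statistics are sufficiently numerous, we find the optimal size up to a constant factor and show that independent sampling attains it. Section~\ref{s:related} compares these bounds with earlier ones.

\section{Problem setup and main results}

\subsection{The problem}

Let $\Omega$ be a ground set with a known probability measure $\mu$. The true data $X=(x_1,\dots,x_n)$ are drawn independently from an unknown probability measure $\nu$, the population. As in~\cite{BSV}, we assume a bound on the {\em R\'enyi condition number}:
$$
\kappa(\nu\|\mu)=\int\Big(\frac{d\nu}{d\mu}\Big)^2d\mu\le K.
$$
A randomized algorithm turns $X$ into synthetic data $Y=(y_1,\dots,y_k)\in\Omega^k$. It is {\em $(\varepsilon,\beta)$-differentially private} if
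$$
\PP\{Y(X)\in E\}\le e^{\varepsilon}\,\PP\{Y(X')\in E\}+\beta
$$
for all events $E$ and all inputs $X,X'$ that differ in one record. When $\beta=0$ it is called $\varepsilon$-differentially private.

Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line. A subscript indicates dependence on a parameter.

\subsection{Defining accuracy}

Fix a family $\FF$ of at most $N$ test functions $f:\Omega\to[-1,1]$, where $N\ge2$. For a signed measure $\lambda$, put
$$
\ip{f}{\lambda}=\int f\,d\lambda,\qquad \|\lambda\|_\FF=\max_{f\in\FF}|\ip{f}{\lambda}|.
$$
The synthetic data are {\em $\delta$-accurate} if the empirical measures of $X$ and $Y$ are within $\delta$ of each other in $\|\cdot\|_\FF$. The quality of a finite nonempty reduced space $\Omega^*\subset\Omega$ is measured by
$$
\err(\nu,\Omega^*)=\min\big\{\|\nu-h\|_\FF:\ h\text{ is a probability measure on }\Omega^*\big\}.
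$$
The accuracy theorem of \cite{BSV} rests on the following estimate. For each fixed $\nu$ with $\kappa(\nu\|\mu)\le K$, a sample $\Omega^*$ of
\begin{equation}\label{eq:BSV}
m\ge\frac{K}{\delta^2}\cdot\frac{N}{\gamma}
\end{equation}
independent points from $\mu$ has $\err(\nu,\Omega^*)=O(\delta)$ with probability at least $1-\gamma$.

\subsection{Universal reduced spaces}

In this estimate the population is chosen before the reduced space. That order may be reversed when a reduced space is reused. For instance, an analyst may train a classifier on one synthetic release and then ask for synthetic data on the subpopulation $E$ that the classifier selects. The conditional population has condition number at most $K/\nu(E)^2$, but it depends on $\Omega^*$. The following property covers all such uses.

\begin{definition}[Universality]
A set $\Omega^*\subset\Omega$ is $(K,\delta)$-universal if $\err(\nu,\Omega^*)\le\delta$ for every probability measure $\nu$ with $\kappa(\nu\|\mu)\le K$.
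\end{definition}

\subsection{Our approach}

By duality, $\Omega^*$ can fail to be universal only if some convex combination $u$ of the functions $\pm f$ and $\pm1$ is nonpositive on $\Omega^*$ while $\int u_+^2\,d\mu>\eta$, where $\eta=\delta^2/(4K)$. We have to rule out such functions.

The classical approach treats each height $t$ separately. By Maurey's empirical method, the set $\{u\ge t\}$ is approximately described by about $t^{-2}\log(1/\eta)$ random draws from the convex combination, and each draw carries about $\log N$ bits. A union bound then shows that this height contributes at most about $\log N\log(1/\eta)/m$ to the integral. But $\log(1/\eta)$ dyadic heights are relevant, and adding their contributions loses a logarithm.

We show that all the heights share one budget. The draws are exchangeable, so they behave like the packets of an erasure code in which a coarse message can be read from any few packets, and finer messages from more of them. In such a code, the rates of the messages add up to at most the size of one packet. Level sets cannot be decoded exactly, so we use randomly thinned level sets as the messages, and we absorb the decoding error into the quantity being estimated.

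\subsection{Algorithm}

Algorithm~\ref{alg} is the method of \cite{BSV}. We change only the size of its reduced space.

\begin{algorithm}[h!]
\caption{Private reweighting of a reduced space \cite{BSV}}\label{alg}
\begin{algorithmic}
\State {\bf Input:} data $X$, test functions $\FF$, reduced space $\Omega^*$, noise level $\sigma$.
\State {\bf 1. Measure:} For $f\in\FF$ let $a_f=\frac1n\sum_i f(x_i)+\lambda_f$, where the $\lambda_f$ are independent with density $e^{-|t|/\sigma}/(2\sigma)$.
\State {\bf 2. Fit:} Find a probability measure $h^*$ on $\Omega^*$ minimizing $\max_{f}|\ip{f}{h^*}-a_f|$.
\State {\bf 3. Sample:} Draw $y_1,\dots,y_k$ independently from $h^*$.
\State {\bf Output:} $Y=(y_1,\dots,y_k)$.
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees and lower bounds}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $K\ge1$ and $\delta,\gamma\in(0,1/2]$. Let $\Omega^*$ consist of
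$$
m\ge\frac{CK}{\delta^2}\Big(\log N\,\log\frac K\delta+\log\frac1\gamma\Big)
$$
independent points from $\mu$. Then $\Omega^*$ is $(K,\delta)$-universal with probability at least $1-\gamma$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $K\ge2$, $0<\delta\le c$ and $N\ge(K/\delta)^C$. There are a finite set $\Omega$, with uniform measure $\mu$, and a family of at most $N$ test functions for which every $(K,\delta)$-universal set satisfies
$$
|\Omega^*|\ge\frac{cK}{\delta^2}\,\log N\,\log\frac K\delta .
$$
\end{theorem}

The lower bound applies to sets designed with full knowledge of $\mu$ and $\FF$. Some restriction on $N$ is necessary. Indeed, divide $[-1,1]^N$ into cubes of side at most $\delta$, and choose one point $z$ for each cube that contains a vector $(f(z))_{f\in\FF}$. This gives at most $\lceil2/\delta\rceil^N$ points, which are universal for every $K$.

\begin{corollary}[Privacy and accuracy]\label{cor}
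Fix a $(K,\delta)$-universal set $\Omega^*$, let $\gamma\in(0,1/3)$, and set $\sigma=\delta/\log(N/\gamma)$. Assume that
$$
n\ge2(\varepsilon\delta)^{-1}N\log(N/\gamma),\qquad \min(n,k)\ge2\delta^{-2}\log(2N/\gamma).
$$
Then Algorithm~\ref{alg} is $\varepsilon$-differentially private. For every population with $\kappa(\nu\|\mu)\le K$, its output is $5\delta$-accurate with probability at least $1-3\gamma$.
\end{corollary}

For Boolean data in $\{0,1\}^p$, the marginals of dimension at most $d$ are given by at most $(2ep/d)^d$ test functions. So a single reduced space of
$$
O\big(K\delta^{-2}\,d\log(2ep/d)\,\log(K/\delta)\big)
$$
points serves all populations with condition number at most $K$. For fixed $d$, the bound \eqref{eq:BSV} asks for on the order of $K\delta^{-2}p^d$ points to serve one of them.

It is natural to ask whether a different R\'enyi divergence would give a different answer. For $1<\alpha\le\infty$, let $\alpha'=\alpha/(\alpha-1)$, with $\infty'=1$, and put
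$$
\kappa_\alpha(\nu\|\mu)=\|d\nu/d\mu\|_{L^\alpha(\mu)}^{\alpha'}.
$$
This is the exponential of the R\'enyi divergence of order $\alpha$, and $\kappa_2=\kappa$. Let $m_\alpha(N,K,\delta)$ be the least $m$ with the following property: for every $(\Omega,\mu)$ and every family of at most $N$ test functions, some set $\Omega^*$ of at most $m$ points has $\err(\nu,\Omega^*)\le\delta$ whenever $\kappa_\alpha(\nu\|\mu)\le K$.

\begin{theorem}[All orders]\label{thm:orders}
If $K\ge2$, $0<\delta\le c_\alpha$ and $N\ge(K/\delta)^{C_\alpha}$, then, up to factors depending only on $\alpha$,
$$
m_\alpha(N,K,\delta)\asymp
\begin{cases}
K\delta^{-\alpha'}\log N\,\log(K/\delta), & 1<\alpha\le2,\\[2pt]
K\delta^{-2}\log N\,\log K, & 2<\alpha\le\infty.
\end{cases}
$$
The upper bounds are attained by independent sampling from $\mu$.
\end{theorem}

Next we return to a single population. Call an algorithm a {\em black-box algorithm with budget $m$} if it learns about $\FF$ only by evaluating $(f(z))_{f\in\FF}$ at adaptively chosen points $z$, and if it evaluates or outputs at most $m$ distinct points outside $X$. Its computation is otherwise unrestricted. Algorithm~\ref{alg} has budget $|\Omega^*|$.

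\begin{theorem}[One population]\label{thm:one}
Let $K\ge2$ and $0<\delta\le1/32$.

{\rm (a)} Fix $\nu$ with $\kappa(\nu\|\mu)\le K$, and let $\gamma\in(0,1/2]$. A sample $\Omega^*$ of $m\ge CK\delta^{-2}\log(N/\gamma)$ independent points from $\mu$ has $\err(\nu,\Omega^*)\le\delta$ with probability at least $1-\gamma$.

{\rm (b)} Let $n\ge1/\delta$, $\varepsilon>0$ and $\beta\le1/(10n)$. Let $\mu$ be uniform on a finite set that is sufficiently large in terms of $n,\varepsilon,N,K,\delta$. Suppose that, for every family of at most $N$ test functions, a black-box algorithm with budget $m$ is $(\varepsilon,\beta)$-differentially private, and is $\delta$-accurate with probability at least $1/2$ for every population with $\kappa(\nu\|\mu)\le K$. Then $m\ge cK\delta^{-2}\log N$.
\end{theorem}

Thus, in the range of Theorem~\ref{thm:lower}, universality costs a factor of order exactly $\log(K/\delta)$. Our upper bounds for universal sets come from the following inequality. Write $\psi(y)=\min(y_+,1)^2$.

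\begin{theorem}[One-sided sampling inequality]\label{thm:sampling}
Let $\HH$ be a finite family of at least two functions $\Omega\to[-B,B]$, where $B\ge1$, and let $\eta,\gamma\in(0,1/2]$. Let $Z_1,\dots,Z_m$ be independent with law $\mu$, where
$$
m\ge\frac C\eta\Big(B^2\log|\HH|\,\log\frac1\eta+\log\frac1\gamma\Big).
$$
Then, with probability at least $1-\gamma$, every $u\in\conv(\HH)$ with $\max_iu(Z_i)\le0$ satisfies $\int\psi(u)\,d\mu\le\eta$.
\end{theorem}

All these statements are proved in Section~\ref{s:proofs}.

\subsection{Related work}\label{s:related}

Bojkovic and Loh~\cite{BL} lower the condition number in the framework of \cite{BSV} by estimating $\mu$ privately. Their reduced space is still linear in $N$. Liu et al.~\cite{Liu} run private multiplicative weights on the support of a public data set, and $\err(\nu,\Omega^*)$ is the population version of their ``best mixture error''.

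Theorem~\ref{thm:one}(a) is a routine application of truncated importance sampling~\cite{Ionides}; see also~\cite{CMM}. We include it for comparison. Part (b) uses the observation from \cite{DNRRV,UV} that a private algorithm can rarely output one of its input records. Positive reweighting of random points toward one fixed target is studied in \cite{HLO} and more recently in \cite{Hayakawa,NSU}.

Several known results give weaker forms of Theorem~\ref{thm:upper} when combined with duality. The $\varepsilon$-net theorem~\cite{HW}, applied to halfspaces, gives $K\delta^{-2}N\log(K/\delta)$ points. The bound of Srebro, Sridharan and Tewari~\cite{SST} for smooth losses is logarithmic in $N$ but carries a factor $\log^3m$. The margin argument for voting classifiers~\cite{SFBL,Breiman}, summed over the heights, gives $K\delta^{-2}\log N\log^2(K/\delta)$. That argument already suffices for the upper bounds in Theorem~\ref{thm:orders} when $\alpha\ne2$, because one end of the range of heights dominates. The new upper bound is the one at $\alpha=2$, the order used in \cite{BSV}.

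The same accumulation over heights occurs in compressed sensing~\cite{RV,HR}. For symmetric $\HH$ and $B=1$, Theorem~\ref{thm:sampling} applied to $\pm u$ shows that $O(\eta^{-1}\log|\HH|\log(1/\eta))$ samples force $\int u^2d\mu\le2\eta$ for all $u\in\conv(\HH)$ that vanish on the sample. The best earlier bound known to us, due to Haviv and Regev~\cite{HR}, has $\log^2(1/\eta)$ in place of $\log(1/\eta)$. It also gives the restricted isometry property, which we do not treat. B{\l}asiok et al.~\cite{BLLMR} showed that one such logarithm is needed for the Walsh system.

The telescoping in Lemma~\ref{lem:entropy} is taken from the converse theorems for priority encoding~\cite{ABELS} and multilevel diversity coding~\cite{RYH}. Noisy auxiliary layers play a similar role in multiple description coding~\cite{TMD}. Measuring information about the selector of a double sample is an idea of Steinke and Zakynthinou~\cite{SZ}, and a different combination of chaining with mutual information appears in \cite{AAV}. Our lower bound combines a coupon collector effect, familiar from margin lower bounds~\cite{GKL}, with a union bound over all candidate sets in the spirit of Koml\'os, Pach and Woeginger~\cite{KPW}.

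\section{Proofs}\label{s:proofs}

We write $H(\cdot)$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information, both with natural logarithms. A symbol such as $f_{\le s}$ stands for $(f_1,\dots,f_s)$.

\subsection{The sampling inequality}

In the first lemma, the $f_i$ are the packets and the $M_j$ are the messages. The quantity $e_j$ measures how far $s_j$ packets fall short of replacing the $j$th message.

\begin{lemma}[Shared entropy budget]\label{lem:entropy}
Let $\xi,f_1,f_2,\dots,M_1,M_2,\dots$ be random variables, each taking finitely many values. Suppose that, given $\xi$, all the others are independent and the $f_i$ are identically distributed in a finite set $\HH$. Let $1\le s_1\le s_2\le\cdots$ be integers, and put
$$
I_0=0,\qquad I_j=I(\xi;M_{\le j}),\qquad e_j=I(\xi;M_j\mid f_{\le s_j},M_{<j}).
$$
Then, for every $J$,
$$
\sum_{j=1}^J\frac{I_j-I_{j-1}-e_j}{s_j}\le\log|\HH|.
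$$
\end{lemma}

\begin{proof}
For $j\ge0$ define
$$
A_j(s)=I(\xi;f_{\le s}\mid M_{\le j})=H(f_{\le s}\mid M_{\le j})-sH(f_1\mid\xi).
$$
The $f_i$ are exchangeable given $M_{\le j}$, so $H(f_s\mid f_{<s},M_{\le j})$ is nonincreasing in $s$. Hence $A_j(s)/s$ is nonincreasing in $s$. Expanding $I(\xi;f_{\le s_j},M_j\mid M_{<j})$ by the chain rule in both orders gives
$$
A_{j-1}(s_j)+e_j=(I_j-I_{j-1})+A_j(s_j).
$$
Therefore
$$
\frac{I_j-I_{j-1}-e_j}{s_j}
=\frac{A_{j-1}(s_j)}{s_j}-\frac{A_j(s_j)}{s_j}
\le\frac{A_{j-1}(s_j)}{s_j}-\frac{A_j(s_{j+1})}{s_{j+1}}.
$$
The sum of the right sides telescopes and is at most $A_0(s_1)/s_1\le\log|\HH|$.
\end{proof}

Now consider $m$ pairs of points. We show that there are few ways to select one point of each pair so that a function in $\conv(\HH)$ is nonpositive on the selected points and substantially positive on the others.

\begin{lemma}[Counting selectors]\label{lem:count}
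Let $\HH,B,\eta$ be as in Theorem~\ref{thm:sampling}. Fix points $z_x\in\Omega$, not necessarily distinct, indexed by $x\in[m]\times\{0,1\}$. Let $\Sigma$ be the set of $\xi\in\{0,1\}^m$ for which some $u_\xi\in\conv(\HH)$ satisfies
\begin{equation}\label{eq:selector}
\max_{i}u_\xi(z_{i,\xi_i})\le0,\qquad \sum_{i=1}^m\psi\big(u_\xi(z_{i,1-\xi_i})\big)\ge\frac{\eta m}2.
\end{equation}
Then
$$
2^{-m}|\Sigma|\le\exp\Big(-\frac{\eta m}{32}+CB^2\log|\HH|\,\log\frac1\eta\Big).
$$
\end{lemma}

\begin{proof}
We may assume that $\Sigma$ is nonempty. Put $\Delta=\log(2^m/|\Sigma|)$, let $\xi$ be uniform on $\Sigma$, and abbreviate $u(x)=u_\xi(z_x)$. For $j\ge1$ let
$$
v_j=\E\big|\{x:u(x)\ge2^{-j}\}\big|,\qquad V=\sum_{j\ge1}4^{-j}v_j.
$$
The series converges because $v_j\le m$. Every real $y$ satisfies $\sum_{j\ge1}4^{-j}\one_{\{y\ge2^{-j}\}}\ge\psi(y)/4$, so \eqref{eq:selector} gives
\begin{equation}\label{eq:V}
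V\ge\eta m/8.
\end{equation}
Fix the parameters
$$
\theta=2^{-11},\qquad \zeta=\theta\eta,\qquad L=\big\lceil2B^2\theta^{-2}\log(2/\zeta^2)\big\rceil,\qquad s_j=4^jL.
$$

\smallskip
{\em Step 1: packets and messages.}
Represent each $u_\xi$ as the mean of a probability distribution on $\HH$. Given $\xi$, draw $f_1,f_2,\dots$ independently from that distribution. Let
$$
\varphi(y)=\min\big((y-\tfrac12)_+,\tfrac12\big).
$$
This function is $1$-Lipschitz, vanishes for $y\le1/2$, and equals $1/2$ for $y\ge1$. Given $\xi$, form a set $M_j\subset[m]\times\{0,1\}$ by including each $x$ with probability $\varphi(2^ju(x))$. These choices are independent over $x$ and $j$, and independent of the $f_i$. Lemma~\ref{lem:entropy} applies, and we use its notation.

\smallskip
{\em Step 2: each message is informative.}
By \eqref{eq:selector}, every element of $M_j$ has the form $(i,1-\xi_i)$. Thus $M_j$ determines $|M_j|$ coordinates of $\xi$, and
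$$
H(\xi\mid M_j)\le(m-\E|M_j|)\log2.
$$
Since $H(\xi)=m\log2-\Delta$ and $\E|M_j|\ge v_j/2$, we obtain
\begin{equation}\label{eq:informative}
I_j\ge I(\xi;M_j)\ge v_j/3-\Delta.
\end{equation}

\smallskip
{\em Step 3: the packets nearly replace the message.}
We claim that
\begin{equation}\label{eq:residual}
e_j\le12\theta\,v_{j+2}+12\zeta m.
\end{equation}
Fix $j$. Let $\hat u(x)=s_j^{-1}\sum_{i\le s_j}f_i(z_x)$, and put
$$
a_x=\varphi(2^ju(x)),\qquad
b_x=\begin{cases}
\zeta, & 2^j\hat u(x)<3/8,\\
\varphi(2^j\hat u(x))+\theta, & 2^j\hat u(x)\ge3/8.
\end{cases}
$$
Write $W=(f_{\le s_j},M_{<j})$. Then $e_j$ is the expected relative entropy of the law of $M_j$ given $(\xi,W)$ with respect to its law given $W$. Replacing the second law by any other law determined by $W$ can only increase this expectation. The first law is a product of Bernoulli laws with parameters $a_x$, and the $b_x$ are determined by $W$. Hence
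$$
e_j\le\sum_x\E\kl(a_x,b_x),\qquad
\kl(a_x,b_x)\le\frac{(a_x-b_x)^2}{b_x(1-b_x)}\le\frac{3(a_x-b_x)^2}{b_x}.
$$
Here $\kl$ is the relative entropy of two Bernoulli laws, which we bounded by the $\chi^2$-divergence, and we used $b_x\le2/3$.

Call $x$ {\em good} if $2^j|\hat u(x)-u(x)|\le\theta$. By Hoeffding's inequality conditional on $\xi$, an index fails to be good with probability at most $2\exp(-L\theta^2/(2B^2))\le\zeta^2$. There are three cases.
\begin{itemize}
\item If $x$ is not good, then $\kl(a_x,b_x)\le3/\zeta$, because $b_x\ge\zeta$. This case contributes at most $3\zeta$ to the expectation.
\item If $x$ is good and $2^j\hat u(x)<3/8$, then $a_x=0$ and $b_x=\zeta$. So $\kl(a_x,b_x)\le3\zeta$.
\item If $x$ is good and $2^j\hat u(x)\ge3/8$, then $|a_x-b_x|\le2\theta$ and $b_x\ge\theta$. So $\kl(a_x,b_x)\le12\theta$. This case occurs only when $u(x)\ge2^{-j-2}$.
\end{itemize}
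Summing over the $2m$ indices proves \eqref{eq:residual}.

\smallskip
{\em Step 4: summation.}
The sequences $I_j$ and $e_j$ are bounded, so we may let $J\to\infty$ in Lemma~\ref{lem:entropy}. After multiplying by $L$, this gives
$$
\sum_{j\ge1}4^{-j}(I_j-I_{j-1})\le L\log|\HH|+\sum_{j\ge1}4^{-j}e_j.
$$
The left side equals $\frac34\sum_{j\ge1}4^{-j}I_j$, which is at least $(V-\Delta)/4$ by \eqref{eq:informative}. By \eqref{eq:residual},
$$
\sum_{j\ge1}4^{-j}e_j\le192\,\theta V+4\zeta m\le\frac V8+\frac{\eta m}{512}.
$$
Rearranging and using \eqref{eq:V}, we find
$$
\Delta\ge\frac V2-\frac{\eta m}{128}-4L\log|\HH|\ge\frac{\eta m}{32}-4L\log|\HH|.
$$
Since $L\le CB^2\log(1/\eta)$, this is the asserted bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Draw all $2m$ points $z_x$ independently from $\mu$, and define $\Sigma$ as in Lemma~\ref{lem:count}. By symmetry, $\PP\{0\in\Sigma\}=2^{-m}\E|\Sigma|$.

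Condition on a sample $(z_{i,0})_{i\le m}$ for which the conclusion of the theorem fails, and fix a function $u$ that violates it. The sum $\sum_i\psi(u(z_{i,1}))$ has mean greater than $\eta m\ge8$, and its variance is at most its mean. By Chebyshev's inequality it is at least $\eta m/2$ with probability at least $1/2$, and then $0\in\Sigma$. So the failure probability is at most $2\,\PP\{0\in\Sigma\}$. By Lemma~\ref{lem:count} and the assumption on $m$, this is at most $\gamma$.
\end{proof}

\subsection{Upper bounds}

From now on let $\HH=\FF\cup(-\FF)\cup\{1,-1\}$, so that $\log|\HH|\le C\log N$.

\begin{lemma}[Duality]\label{lem:dual}
For every $\nu$ and $\Omega^*$ there is $u\in\conv(\HH)$ such that $u\le0$ on $\Omega^*$ and $\err(\nu,\Omega^*)=2\ip{u}{\nu}$.
\end{lemma}

\begin{proof}
By the minimax theorem,
$$
\err(\nu,\Omega^*)=\max_{g\in\conv(\FF\cup-\FF)}\Big(\ip{g}{\nu}-\max_{\Omega^*}g\Big).
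$$
Take a maximizer $g$ and put $u=\frac12(g-\max_{\Omega^*}g)$. This function lies in $\conv(\HH)$ because $\max_{\Omega^*}g\in[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Theorem~\ref{thm:sampling} with $B=1$ and $\eta=\delta^2/(4K)$. The resulting event does not involve $\nu$. On this event, for any $\nu$ with $\kappa(\nu\|\mu)\le K$, Lemma~\ref{lem:dual} and the Cauchy--Schwarz inequality give
$$
\err(\nu,\Omega^*)\le2\int u_+\frac{d\nu}{d\mu}\,d\mu\le2\sqrt{\eta K}=\delta.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Privacy holds for any reduced space by \cite[Theorem~2.2]{BSV}: changing a record moves the vector of statistics by at most $2N/n\le\varepsilon\sigma$ in $\ell_1$, so Step~1 is an $\varepsilon$-private Laplace mechanism, and the later steps do not use $X$.

Let $\nu_n$ and $h^*_k$ be the empirical measures of $X$ and $Y$. By Hoeffding's inequality and union bounds, each of the inequalities
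$$
\|\nu_n-\nu\|_\FF\le\delta,\qquad \max_f|\lambda_f|\le\delta,\qquad \|h^*_k-h^*\|_\FF\le\delta
$$
fails with probability at most $\gamma$. Suppose that all three hold. By universality, the minimum in Step~2 is at most $3\delta$. Hence $\|h^*-\nu_n\|_\FF\le4\delta$ and $\|h^*_k-\nu_n\|_\FF\le5\delta$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:orders}]
Let $\kappa_\alpha(\nu\|\mu)\le K$, and let $u$ be given by Lemma~\ref{lem:dual}.

If $\alpha\le2$, then $u_+^{\alpha'}\le u_+^2$, and H\"older's inequality gives $\ip{u}{\nu}\le(K\int u_+^2d\mu)^{1/\alpha'}$. It suffices to apply Theorem~\ref{thm:sampling} with $B=1$, $\gamma=1/4$ and $\eta=(\delta/2)^{\alpha'}/K$.

If $\alpha>2$, put $\rho=(\alpha'+2)/2$, so that $\alpha'<\rho<2$. For each $i\ge0$ with $t_i\coloneqq2^i\delta\le1$, apply Theorem~\ref{thm:sampling} to the family $\HH/t_i$ with
$$
B=1/t_i,\qquad \eta=2^{-\rho i}/K,\qquad \gamma=t_i/8.
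$$
The required sample size is at most $C(i+1)2^{-(2-\rho)i}K\delta^{-2}\log N\log K$. So $C_\alpha K\delta^{-2}\log N\log K$ points suffice for all $i$, and the failure probabilities sum to at most $1/4$. On the remaining event, $\mu\{u\ge t_i\}\le2^{-\rho i}/K$, and H\"older's inequality yields $\nu\{u\ge t_i\}\le2^{-\rho i/\alpha'}$. Since $u\le\delta+\sum_it_i\one_{\{u\ge t_i\}}$, we conclude that
$$
\ip{u}{\nu}\le\delta+\delta\sum_{i\ge0}2^{(1-\rho/\alpha')i}\le C_\alpha\delta.
$$
Rescaling $\delta$ by a factor depending on $\alpha$ completes the proof.
\end{proof}

\subsection{Lower bounds}

A random set tends to leave some cells of a fine partition empty. A designed set can hit every cell of one partition, but the next lemma gives a short list of partitions that defeats all designs.

\begin{lemma}[Empty cells]\label{lem:cells}
Let $b,r,q$ be positive integers with $q\ge16\,b\,2^r$. There are $6qr$ partitions of $[qr]$, each into $q$ cells of size $r$, with the following property. For every $S\subset[qr]$ with $|S|\le qr/4$, at least half of the partitions have at least $b$ cells disjoint from $S$.
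\end{lemma}

\begin{proof}
Fix $S$, take a uniformly random partition of this kind, and let $Q$ be the number of its cells that miss $S$. A given cell misses $S$ with probability at least $(3/4-1/q)^r\ge2^{-r}$, so $\E Q\ge16b$. Conditioning on one cell missing $S$ removes only points outside $S$, and so cannot make another cell more likely to miss $S$. Thus $\Var Q\le\E Q$, and Chebyshev's inequality gives $\PP\{Q<b\}\le4/\E Q\le1/4$.

Now take $T=6qr$ independent partitions. By Hoeffding's inequality, the probability that fewer than half of them have $Q\ge b$ is at most $e^{-T/8}<2^{-qr}$. A union bound over $S$ finishes the proof.
\end{proof}

\begin{lemma}[The example]\label{lem:example}
Let $b,r,q$ be as in Lemma~\ref{lem:cells}, with $q$ a power of two, and let $\ell$ be a positive integer. Let $\mu$ be uniform on $\Omega=[\ell]\times[qr]$. There is a family $\FF$ of at most $q^62^\ell$ test functions such that the following holds. For every $\Omega^*$ with $|\Omega^*|\le\ell qr/8$ and every $\tau\in(0,1]$, some probability measure $\nu$ satisfies
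$$
\err(\nu,\Omega^*)\ge\frac{\tau}{\sqrt{3b}},\qquad
\Big\|\frac{d\nu}{d\mu}\Big\|_{L^\alpha(\mu)}\le1+\tau\Big(\frac{4q}b\Big)^{1/\alpha'}\quad(1<\alpha\le\infty).
$$
\end{lemma}

\begin{proof}
View the partitions of Lemma~\ref{lem:cells} as maps $P_t$ from $[qr]$ to the field $\mathbb F_q$. Compose the $q^4$ polynomials of degree at most three over $\mathbb F_q$ with a fixed balanced map $\mathbb F_q\to\{-1,1\}$. This gives a list $\mathcal G$ of functions such that, for a uniformly random $g\in\mathcal G$, the values $g(y)$ are four-wise independent random signs. Let $\FF$ consist of the functions
$$
f_{t,g,\omega}(i,x)=\omega_i\,g(P_t(x)),\qquad t\le6qr,\quad g\in\mathcal G,\quad \omega\in\{-1,1\}^\ell.
$$
There are at most $6rq^52^\ell\le q^62^\ell$ of them.

For a real vector $a$, the sum $G=\sum_ya_yg(y)$ has $\E G^2=\|a\|_2^2$ and $\E G^4\le3\|a\|_2^4$. By H\"older's inequality, $\E|G|\ge\|a\|_2/\sqrt3$. Fix $t$, let $\lambda$ be a signed measure on $\Omega$, and let $\lambda_{i,y}$ be its mass on the cell $\{i\}\times P_t^{-1}(y)$. Maximizing over $\omega$ and averaging over $g$, we get
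\begin{equation}\label{eq:norm}
\|\lambda\|_\FF\ge\sum_{i=1}^\ell\E_g\Big|\sum_y\lambda_{i,y}\,g(y)\Big|
\ge\frac1{\sqrt3}\sum_{i=1}^\ell\Big(\sum_y\lambda_{i,y}^2\Big)^{1/2}.
\end{equation}

Suppose that $|\Omega^*|\le\ell qr/8$. At least $\ell/2$ of the blocks $\{i\}\times[qr]$ contain at most $qr/4$ points of $\Omega^*$. By Lemma~\ref{lem:cells} and averaging, there is one index $t$ for which $\ell'\ge\ell/4$ blocks each have $b$ cells that miss $\Omega^*$. Let $A$ be the union of these $\ell'b$ cells, so that $\mu(A)\ge b/(4q)$, and set
$$
\nu=(1-\tau)\mu+\tau\,\mu(\,\cdot\mid A).
$$
The $L^\alpha$ norm of its density is at most $1+\tau\mu(A)^{-1/\alpha'}$, which gives the second claim. Each chosen cell has $\nu$-mass at least $\tau/(\ell'b)$, and mass zero under any probability measure $h$ on $\Omega^*$. So \eqref{eq:norm} gives
$$
\|\nu-h\|_\FF\ge\frac1{\sqrt3}\cdot\ell'\sqrt b\cdot\frac{\tau}{\ell'b}=\frac\tau{\sqrt{3b}}.\qedhere
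$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and of the lower bounds in Theorem~\ref{thm:orders}]
Theorem~\ref{thm:lower} is the case $\alpha=2$ of the following construction. Put $a_\alpha=\frac14(1-2^{-1/\alpha'})^{\alpha'}$, and define $\tau_\alpha\in(0,1)$ by $a_\alpha\tau_\alpha^{-\alpha'}=2^{12}$. Assume that $\delta\le\tau_\alpha/2$, and set
$$
\tau=\begin{cases}2\delta,&\alpha\le2,\\ \tau_\alpha,&\alpha>2,\end{cases}
\qquad b=\Big\lfloor\frac{\tau^2}{4\delta^2}\Big\rfloor\ge1,
\qquad R=a_\alpha K\tau^{-\alpha'}\ge2^{12}K.
$$
Let $q$ be the largest power of two not exceeding $bR$, and let
$$
r=\lfloor\log_2(R/32)\rfloor,\qquad \ell=\lfloor\tfrac12\log_2N\rfloor.
$$
Then $16b2^r\le bR/2\le q$ and $r\ge\frac12\log_2R$. In both cases
$$
c_\alpha K\delta^{-\max(2,\alpha')}\le q\le K\delta^{-\max(2,\alpha')}.
$$
The assumption on $N$ therefore gives $N\ge q^{12}$, so the family in Lemma~\ref{lem:example} has at most $N$ members.

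If $|\Omega^*|\le\ell qr/8$, that lemma provides $\nu$ with $\err(\nu,\Omega^*)\ge2\delta/\sqrt3>\delta$ and
$$
\|d\nu/d\mu\|_{L^\alpha(\mu)}\le1+\tau(4R)^{1/\alpha'}=1+K^{1/\alpha'}-(K/2)^{1/\alpha'}\le K^{1/\alpha'}.
$$
Thus $\kappa_\alpha(\nu\|\mu)\le K$. Any set that serves all such $\nu$ must consequently have more than
$$
\ell qr/8\ge c_\alpha K\delta^{-\max(2,\alpha')}\log N\,\log R
$$
points. Finally, $\log R\ge c_\alpha\log(K/\delta)$ if $\alpha\le2$, and $\log R\ge\log K$ if $\alpha>2$.
\end{proof}

\subsection{One population}

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
Let $w=d\nu/d\mu$ and $\bar w=\min(w,K/\delta)$. Then $\int(w-\bar w)\,d\mu\le(\delta/K)\int w^2d\mu\le\delta$. Write $Z_1,\dots,Z_m$ for the sample and put $h=\frac1m\sum_i\bar w(Z_i)\,\delta_{Z_i}$, where $\delta_z$ is the unit mass at $z$.

For $f\in\FF\cup\{1\}$, the variables $\bar w(Z_i)f(Z_i)$ are bounded by $K/\delta$ and have second moment at most $K$. By Bernstein's inequality, $|\ip{f}{h-\nu}|\le2\delta$ for all these $f$, except with probability at most $2(N+1)e^{-cm\delta^2/K}$. In particular, the mass of $h$ is within $2\delta$ of $1$. Normalizing $h$ gives $\err(\nu,\Omega^*)\le4\delta$. Now replace $\delta$ by $\delta/4$.
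\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(b)]
Put $\ell=\lfloor\log_2N\rfloor$, $\tau=16\delta$, $\pi=2\tau^2/K\le1/4$ and $U=|\Omega|$. We assume that $m\le\ell/(32\pi)$ and derive a contradiction for large $U$.

Choose disjoint sets $A_1,\dots,A_\ell\subset\Omega$ of size $\lceil\pi U/\ell\rceil$ uniformly at random, and let $A$ be their union. Give the points of $A_i$ the label $i$, and all other points the label $0$. Define
$$
\FF=\Big\{\sum_i\omega_i\one_{A_i}:\ \omega\in\{-1,1\}^\ell\Big\},\qquad
\nu=(1-\tau)\mu+\tau\,\mu(\,\cdot\mid A).
$$
Then $\|\lambda\|_\FF=\sum_i|\lambda(A_i)|$ and $\kappa(\nu\|\mu)\le1+\tau^2/\pi\le K$. An evaluation reveals only the label of the point evaluated. Let $\nu_n$ be the empirical measure of $X$. We bound the probabilities of three events.

First, $n\nu_n(A)$ is binomial with mean at least $n\tau\ge16$. By Chebyshev's inequality, $\PP\{\nu_n(A)<\tau/2\}\le1/4$.

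Second, call $A_i$ {\em found} if the algorithm evaluates or outputs a point of $A_i\setminus X$. We treat the output points as final evaluations. The likelihood of $X$ depends only on the labels of its own points. So, given $X$, its labels and all earlier evaluations, the remaining labels are arranged uniformly at random. Each new point therefore lies in $A_i$ with conditional probability at most $|A_i|/(U-n-m)\le2\pi/\ell$. Given $X$ and its labels, each $A_i$ is thus found with probability at most $2\pi m/\ell\le1/16$. By Markov's inequality, the found sets carry more than half of $\nu_n(A)$ with probability at most $1/8$.

Third, condition on the sets $A_i$, and let $Y'$ be the output when $x_j$ is replaced by an independent copy. Then $x_j$ is independent of $Y'$, which contains at most $n+m$ distinct points. Every point has $\nu$-mass at most $2/(\pi U)$. By privacy,
$$
\PP\{x_j\in Y\}\le e^\varepsilon\,\PP\{x_j\in Y'\}+\beta\le\frac{2e^\varepsilon(n+m)}{\pi U}+\beta.
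$$
Summing over $j$, we see that for large $U$ the output meets $X$ with probability at most $1/9$.

Since $\frac14+\frac18+\frac19<\frac12$, with probability greater than $1/2$ none of the three events occurs. In that case $Y$ misses every set $A_i$ that was not found, and these sets have total $\nu_n$-mass at least $\tau/4>\delta$. So $Y$ is not $\delta$-accurate. Some fixed choice of $A_1,\dots,A_\ell$ therefore violates the accuracy assumption. We conclude that $m>\ell/(32\pi)=2^{-14}K\ell/\delta^2$.
\end{proof}

\section{Open problems}

Our lower bounds use test functions built for the purpose. They do not determine the optimal size for a particular family, such as the marginals of a fixed dimension under the uniform measure on the Boolean cube. We also do not know the optimal size of a universal set when $N$ is much smaller than $K/\delta$, or when $K$ is close to $1$.

The family $\FF$ enters the proof of Theorem~\ref{thm:upper} only through its uniform bound and the entropy of a single packet. It would be useful to replace $\log N$ by a finer measure of complexity. For indicator functions of VC dimension $v$, are $O(K\delta^{-2}v\log(K/\delta))$ random points universal?

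Finally, a universal set can be reused indefinitely, so it would be worth some effort to certify one. Can universality be certified efficiently? Can a universal set of the size in Theorem~\ref{thm:upper} be constructed for Boolean marginals deterministically, in time polynomial in $N$, $K$ and $1/\delta$?

\end{document}
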